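\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Generic $(r,m)$-erasure correcting sets below the random-coding bound for $m$ close to $r$ and for $m=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic $(r,m)$-erasure correcting set prescribes linear combinations of the rows of a parity check matrix such that, for every binary linear code of codimension $r$, the resulting checks let the iterative decoder fill in every correctable pattern of at most $m$ erasures. Hollmann and Tolhuizen showed by random coding that about $(\ln 2)\,r\,2^m$ combinations suffice.

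We prove that $(2\ln 2)(s+1)\sqrt{sr}\,2^m$ combinations suffice, where $s=r-m\geq 1$. This is smaller by an unbounded factor if $s=o(r^{1/3})$, and by a factor $r^{1/2-o(1)}$ if $s=r^{o(1)}$. In the latter range, such a saving is also achieved by a deterministic algorithm that runs in time polynomial in its output size. For $m=3$, we lower the coefficient of $r$ in the random-coding bound from $4.424\ldots$ to $4.403\ldots$, and show that any smaller coefficient would give binary linear codes above the asymptotic Gilbert--Varshamov bound.
\\ \\
{\bf Keywords}: iterative decoding, binary erasure channel, stopping set, random coding
\end{abstract}

\section{Introduction}\label{Sec:int}

An iterative erasure decoder for a binary linear code works with a fixed list of parity checks. It looks for a check that involves a single erased position, solves for that position, and repeats. It halts when the remaining erasures form a \emph{stopping set} \cite{Di}. No decoder can recover an erasure pattern that contains the support of a non-zero codeword. All other patterns are called \emph{correctable}, and their size is at most the codimension $r$ of the code.

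We ask how many checks are needed to recover all correctable patterns of size at most $m$. Weber and Abdel-Ghaffar \cite{WA} studied this question for Hamming codes and $m=3$, and Schwartz and Vardy \cite{SV} for patterns smaller than the minimum distance. Hollmann and Tolhuizen \cite{HT1} introduced a version that does not depend on the code. They call $\cA\subseteq\F_2^r$ a \emph{generic $(r,m)$-erasure correcting set} if the checks
\[ \{\ba H\mid \ba\in\cA\} \]
suffice for every parity check matrix $H$ with $r$ independent rows. For the minimum size $F(r,m)$ of such a set, they proved in \cite[Thm.~4.2]{HT} (see also \cite{HT2}) that
\begin{equation}\label{E:HT}
F(r,m)\leq\left\lceil\frac{mr}{-\log_2(1-m2^{-m})}\right\rceil .
\end{equation}
The right-hand side is at most $(\ln 2)r2^m+1$, and it is asymptotic to $(\ln 2)r2^m$ as $m\to\infty$.

The best subsequent bounds that we know of are due to Ahlswede and Aydinian \cite{AA}. They refined the count behind (\ref{E:HT}), replacing $mr$ by $mr-\log_2 m!$, and they showed among other lower bounds that $F(r,m)\geq 2^{m-1}+r-m$. Their refinement does not affect the coefficient of $r$ for fixed $m$. For $m>r/2$, these results and the construction in \cite{HT1} give an upper bound of order $\min\{r2^m,2^r\}$.

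Two cases are proposed for further study in \cite{HT1}: that of $m$ close to $r$, and that of fixed $m$. Our main result concerns the first. With $s=r-m\geq1$, we show that
\begin{equation}\label{E:main}
F(r,m)\leq (2\ln 2)(s+1)\sqrt{sr}\;2^m .
\end{equation}
This is $o(\min\{r2^m,2^r\})$ whenever $s=o(r^{1/3})$ and $s\geq(\frac12+\epsilon)\log_2 r$ for a fixed $\epsilon>0$. For $s=\lceil\log_2 r\rceil$, for example, the earlier bounds use a constant fraction of the dual code, whereas (\ref{E:main}) uses a fraction $O(r^{-1/2}\log^{3/2}r)$. In the second case, we improve the coefficient of $r$ in (\ref{E:HT}) for $m=3$. We obtain no improvement for fixed $m\geq4$, or when $s$ is of larger order than $r^{1/3}$.

Section~\ref{Sec:pre} fixes notation and recalls two characterizations of generic sets. In Section~\ref{Sec:constr} we build such sets from flats. For $1\leq s\leq r^{1/3}$ this leads to a deterministic construction of size $O(s^3\sqrt r\log r\cdot 2^m)$. In Section~\ref{Sec:bounds} we prove (\ref{E:main}), give a lower bound for sets built from our flats, and treat $m=3$.

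\section{Preliminaries}\label{Sec:pre}

Vectors are rows and are written in boldface. Vectors and matrices are binary unless another field is named. We write $\wt(\bx)$ for the Hamming weight, $(\bx,\by)$ for the inner product, and $\be_i$ for the $i$-th unit vector. For a set $\cA$ of vectors, $\cA M$ stands for $\{\ba M\mid\ba\in\cA\}$. Throughout, $1\leq m\leq r$ and
\[ s=r-m. \]

\begin{defi}
A set $\cA\subseteq\F_2^r$ is \emph{generic $(r,m)$-erasure correcting} if, for every $n\geq r$ and every $r\times n$ matrix $H$ of rank $r$, iterative decoding with the checks $\cA H$ recovers every erasure pattern of size at most $m$ that is correctable for the code with parity check matrix $H$. The least size of such a set is $F(r,m)$.
\end{defi}

We use this definition only through the following result \cite[Props.~3.2 and 3.5]{HT1}.

\begin{prop}\label{P:char}
A set $\cA\subseteq\F_2^r$ is generic $(r,m)$-erasure correcting if and only if $\cA M$ contains a vector of weight one for every $r\times m$ matrix $M$ of rank $m$.
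\end{prop}

The next statement is equivalent to \cite[Prop.~3]{AA}.

\begin{prop}\label{P:span}
A set $\cA\subseteq\F_2^r$ is generic $(r,m)$-erasure correcting if and only if there is no $r\times m$ matrix $M$ of rank $m$ for which $\F_2^m\setminus\cA M$ spans $\F_2^m$. In particular, $F(r,m)\geq 2^{m-1}$.
\end{prop}

\begin{proof}
If $\cA M$ contains no unit vector, then its complement spans $\F_2^m$. Conversely, if the complement of $\cA M$ contains the rows of an invertible matrix $S$, then $\cA MS^{-1}$ contains no unit vector. Now apply Proposition~\ref{P:char}.
\end{proof}

We also need the greedy covering argument (see \cite{Lo}), which was applied to generic sets in \cite{AA}.

\begin{lem}\label{L:greedy}
Suppose that each of $X\geq1$ requirements is met by at least a fraction $\theta>0$ of a finite set of candidates. Repeatedly select a candidate that meets the largest number of requirements not yet met. Then all requirements are met after at most $1+\theta^{-1}\ln X$ selections.
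\end{lem}

\begin{proof}
By averaging, each selection meets at least a fraction $\theta$ of the remaining requirements. After $i$ selections at most $Xe^{-\theta i}$ remain, and this is less than one if $i>\theta^{-1}\ln X$.
\end{proof}

\section{Generic $(r,m)$-erasure correcting sets from flats}\label{Sec:constr}

In this section $s\geq1$, and $t$ is an integer with $s<t\leq m$. We write the vectors of $\F_2^r$ as $(\bu,\by)$, with a \emph{prefix} $\bu\in\F_2^t$ and with $\by\in\F_2^{r-t}$.

\begin{defi}\label{D:flat}
Let $0\leq p\leq s$. A \emph{flat of type $p$} is a set
\[ B(\bu,Q)=\{(\bu,\by)\mid \by\in\F_2^{r-t},\ \by Q=\bo\}, \]
where $\bu\in\F_2^t$ and $Q$ is an $(r-t)\times p$ matrix of rank $p$.
\end{defi}

A flat of type $p$ has $2^{r-t-p}$ elements. For $p=0$ it consists of all vectors with prefix $\bu$.

\begin{defi}
Let $0\leq j\leq s$ and $\mu=t-s+j$. A \emph{$j$-test} is a pair $(L,V)$, where $L$ is a $t\times\mu$ matrix of rank $\mu$ and $V$ is a $j$-dimensional subspace of $\F_2^{r-t}$. A flat $B(\bu,Q)$ of type $p$ \emph{passes} this test if
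\[ \wt(\bu L)=1\quad\mbox{and}\quad VQ=\F_2^p . \]
\end{defi}

The proof of (\ref{E:HT}) is a union bound over about $2^{mr}$ matrices. The next proposition allows us to consider tests instead. There are at most $2^{t^2+sr}$ of these for each $j$, which is far fewer if $s$ and $t$ are small.

\begin{prop}\label{P:tests}
Suppose that a collection of flats contains, for every $j$ with $0\leq j\leq s$ and every $j$-test, a flat that passes this test. Then the union of the flats is generic $(r,m)$-erasure correcting.
\end{prop}

\begin{proof}
Let $M$ be an $r\times m$ matrix of rank $m$. Let $M_1$ consist of its first $t$ rows and $M_2$ of the other rows. Put
\[ V=\{\by\in\F_2^{r-t}\mid \by M_2=\bo\},\qquad j=\dim V. \]
The left kernel of $M$ has dimension $s$ and contains $\{\bo\}\times V$, so $j\leq s$. The row space $R$ of $M_2$ has dimension $r-t-j$. Its codimension in $\F_2^m$ is therefore $\mu=t-s+j\geq1$.

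Choose unit vectors $\be_{i_1},\ldots,\be_{i_\mu}$ that form a basis of $\F_2^m$ modulo $R$. Let $P$ be the $m\times\mu$ matrix with left kernel $R$ such that $\be_{i_\nu}P=\be_\nu$ for $1\leq\nu\leq\mu$. As $MP$ has rank $\mu$ and $M_2P=0$, the matrix $L=M_1P$ has rank $\mu$. So $(L,V)$ is a $j$-test.

Let $B(\bu,Q)$ be a flat in the collection that passes this test, say with $\bu L=\be_\nu$. Then $(\bu M_1+\be_{i_\nu})P=\bo$, so there is a vector $\by$ with
\[ \bu M_1+\be_{i_\nu}=\by M_2 . \]
Since $VQ=\F_2^p$, there is a $\bv\in V$ with $\bv Q=\by Q$. The vector $\ba=(\bu,\by+\bv)$ lies in $B(\bu,Q)$, and $\ba M=\bu M_1+\by M_2=\be_{i_\nu}$. The claim now follows from Proposition~\ref{P:char}.
\end{proof}

To find suitable flats deterministically, we first map $V$ into a space of small dimension. We do this with the folded Reed--Solomon subspace design of Guruswami and Kopparty \cite{GK}, and include their Wronskian argument for the case that we need.

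\begin{lem}\label{L:cond}
There are explicit $(r-t)\times D$ matrices $E_0,\ldots,E_{2r-1}$, with $D=O(s\log r)$, such that for every subspace $V\subseteq\F_2^{r-t}$ of dimension at most $s$, the map $\by\mapsto\by E_i$ is injective on $V$ for at least $r$ indices $i$.
\end{lem}

\begin{proof}
Let $q$ be the least power of two exceeding $4sr$, and let $\gamma$ be a primitive element of $\F_q$. Identify $\by$ with the binary polynomial $y(X)$ that has $\by$ as its coefficient vector. Let $E_i$ represent the $\F_2$-linear map
\[ \by\mapsto\big(y(\gamma^{2si+k})\big)_{0\leq k<2s}\in\F_q^{2s}, \]
so that $D=2s\log_2q$.

Let $\dim V=j$, where we may assume that $j\geq1$. Take a basis $y_1,\ldots,y_j$ of $V$ with distinct degrees $d_1,\ldots,d_j<r$, and put
\[ W(X)=\det\big(y_l(\gamma^kX)\big)_{0\leq k<j,\ 1\leq l\leq j}. \]
The coefficient of $X^{d_1+\cdots+d_j}$ in $W$ is a Vandermonde determinant in the distinct elements $\gamma^{d_l}$. Hence $W\neq0$, and $\deg W<sr$.

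If $E_i$ maps a non-zero vector of $V$ to $\bo$, then the columns of the above matrix are dependent at $X=\gamma^{2si+g}$ for $0\leq g<s$. As $\gamma$ has order at least $4sr$, distinct pairs $(i,g)$ give distinct roots of $W$. So there are fewer than $r$ such indices $i$.
\end{proof}

\begin{theo}\label{T:det}
Let $r\geq64$ and $1\leq s\leq r^{1/3}$. A generic $(r,m)$-erasure correcting set of size
\[ O\big(s^3\sqrt r\,\log r\cdot 2^m\big) \]
can be constructed deterministically in time $2^{O(r)}$, which is polynomial in the size of the set. The implied constants are absolute.
\end{theo}

\begin{proof}
Take $t=\lceil\sqrt r\,\rceil$, so that $2s\leq t\leq m$, and take the matrices $E_i$ from Lemma~\ref{L:cond}. For each $j$ with $0\leq j\leq s$, put $\mu=t-s+j\geq t/2$. We apply Lemma~\ref{L:greedy} twice.

First, we select a set $\cG_j$ of $D\times j$ matrices such that every $j$-dimensional subspace $U\subseteq\F_2^D$ satisfies $UG=\F_2^j$ for some $G\in\cG_j$. There are at most $2^{jD}$ requirements. Each is met by a fraction $\prod_{i=1}^j(1-2^{-i})>1/4$ of all $D\times j$ matrices. Hence $|\cG_j|=O(s^2\log r)$.

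Second, we select a set $\cU_j\subseteq\F_2^t\times\{0,\ldots,2r-1\}$. For every $t\times\mu$ matrix $L$ of rank $\mu$ and every set $I$ of at least $r$ of the $2r$ indices, we require a pair $(\bu,i)\in\cU_j$ with $\wt(\bu L)=1$ and $i\in I$. There are at most $2^{t^2+2r}$ requirements. Each is met by at least a fraction $\mu2^{-\mu-1}$ of all pairs. Hence $|\cU_j|=O(2^\mu\sqrt r)$.

Now take, for every $j$, all flats $B(\bu,E_iG)$ with $(\bu,i)\in\cU_j$ and $G\in\cG_j$ for which $E_iG$ has rank $j$. Given a $j$-test $(L,V)$, let $I$ be the set of indices $i$ for which $VE_i$ has dimension $j$. By Lemma~\ref{L:cond} we have $|I|\geq r$, so some $(\bu,i)\in\cU_j$ has $\wt(\bu L)=1$ and $i\in I$. Moreover, some $G\in\cG_j$ has $VE_iG=\F_2^j$. Then $B(\bu,E_iG)$ is one of our flats, and it passes the test. So Proposition~\ref{P:tests} applies.

A flat of type $j$ has $2^{r-t-j}=2^{m-\mu}$ elements. Each of the $s+1$ types therefore contributes $O(s^2\sqrt r\log r\cdot2^m)$ vectors. Since $sD=O(r)$ and $t^2=O(r)$, both selections involve $2^{O(r)}$ candidates and requirements, which gives the running time. Finally, the set has at least $2^{m-1}\geq2^{r/2}$ elements by Proposition~\ref{P:span}.
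\end{proof}

These sets are already asymptotically smaller than (\ref{E:HT}) if $s^3\log r=o(\sqrt r)$.

\section{Upper and lower bounds}\label{Sec:bounds}

We obtain a better dependence on $s$ by choosing the flats at random. Random subspaces have been used in place of random points for blocking sets over larger fields; see \cite{BDGP} and the references there. As the dimension $j$ in a test is not known in advance, we spend the same number of vectors on each type. This resembles the way in which Valiant and Vazirani \cite{VV} try every number of random equations.

\begin{theo}\label{T:main}
For all $1\leq m<r$, with $s=r-m$, we have
\[ F(r,m)\leq(2\ln2)(s+1)\sqrt{sr}\;2^m . \]
\end{theo}

\begin{proof}
If $r\leq4s$, the right-hand side is at least $(2\ln2)r2^m$, and the claim follows from (\ref{E:HT}). So let $r>4s$, and put
\[ t=\lceil\sqrt{sr}\,\rceil,\qquad K=\Big(t+\frac{s(r-t)}{t}\Big)\ln2 . \]
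Then $s+2\leq 2s+1\leq t\leq\lceil r/2\rceil\leq m$.

For each $p$ with $0\leq p\leq s$, draw
\[ N_p=\lceil K2^{t-s+p}\rceil \]
pairs $(\bu,Q)$, where $\bu\in\F_2^t$ and $Q$ is an $(r-t)\times p$ matrix. All entries are independent and uniform. Whenever $Q$ has rank $p$, put $B(\bu,Q)$ in our collection.

Fix a $j$-test $(L,V)$, and let $\mu=t-s+j$. Consider one of the pairs drawn for a type $p\leq j$. The vector $\bu L$ is uniform in $\F_2^\mu$, so it has weight one with probability $\mu2^{-\mu}$. Independently, $Q$ induces a uniformly random linear map from $V$ to $\F_2^p$. This map is onto with probability
\[ \pi_p=\prod_{i=0}^{p-1}(1-2^{i-j}), \]
and in that case $Q$ has rank $p$. So the pair gives a flat that passes the test with probability $\mu2^{-\mu}\pi_p$.

The same product formula gives $\pi_0=1$, $\pi_{j+1}=0$ and $2^{p-j}\pi_p=\pi_p-\pi_{p+1}$. Therefore
\[ \sum_{p=0}^jN_p\,\mu2^{-\mu}\pi_p\geq K\mu\sum_{p=0}^j2^{p-j}\pi_p=K\mu . \]
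By independence, the probability that no flat passes the test is at most $e^{-K\mu}$. From $j\leq s<t$ we get $j/\mu\leq s/t$, and hence
\begin{equation}\label{E:fail}
e^{-K\mu}\leq2^{-t\mu-j(r-t)} .
\end{equation}

Permuting the columns of $L$ does not change which flats pass $(L,V)$. These columns are distinct, so up to such permutations there are at most $2^{t\mu+j(r-t)}/\mu!$ different $j$-tests. By (\ref{E:fail}), the probability that some test is passed by no flat is at most
\[ \sum_{j=0}^s\frac1{(t-s+j)!}\leq\sum_{\mu\geq2}\frac1{\mu!}<1 . \]
By Proposition~\ref{P:tests}, for some outcome the union $\cA$ of the flats is generic $(r,m)$-erasure correcting.

It remains to bound its size. Since $t\geq s+2$, we have
\begin{align*}
|\cA|&\leq\sum_{p=0}^s\big(K2^{t-s+p}+1\big)2^{r-t-p}\\
&\leq\big((s+1)K+\tfrac12\big)2^m .
\end{align*}
Furthermore, as $t\geq3$ and $s\geq1$,
\[ \frac K{\ln2}=2\sqrt{sr}-s+\frac{(t-\sqrt{sr})^2}{t}\leq2\sqrt{sr}-\frac23 . \]
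The theorem follows because $\frac23(s+1)\ln2>\frac12$.
\end{proof}

This gain cannot come from a better analysis of independently chosen vectors. Suppose that each vector is put in $\cA$ independently with probability $\kappa2^{-s}\leq\frac12$, so that the expected size is $\kappa2^m$. For a fixed $M$, the vectors of $\F_2^m$ lie outside $\cA M$ independently, each with probability at least $4^{-\kappa}$. By Proposition~\ref{P:span}, $\cA M$ has to contain the complement of one of the $2^m-1$ hyperplanes. This has probability at most $2^m\exp(-2^{m-1-2\kappa})$, which tends to zero if $\kappa\leq m/3$ and $m\to\infty$.

We next bound from below the total size of the flats in a construction of this kind. For $\log_2r\leq s=r^{o(1)}$, the result shows that no choice of flats, with any prefix length $t\leq r/2$, lowers the exponent $\frac12$ of $r$ in this total. It is not a lower bound on $F(r,m)$ itself.

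\begin{prop}\label{P:lower}
Let $\log_2r\leq s<t\leq r/2$. If a union of flats as in Definition~\ref{D:flat} is generic $(r,m)$-erasure correcting, then the sizes of the flats add up to at least
\[ \frac{\sqrt r}{20\,s^{3/2}}\;2^m . \]
\end{prop}

\begin{proof}
Let $\cA$ be the union, let the sizes add up to $\kappa2^m$, and suppose that $\kappa<\sqrt r/(20s^{3/2})$. By Proposition~\ref{P:span}, $\kappa\geq\frac12$. Put $c=3\kappa s$ and $d=\lfloor s/2\rfloor$. The hypotheses give $s\geq2$ and $2^d\geq\sqrt{r/2}$, and so
\[ 1\leq d<\frac r4,\quad 1\leq c\leq c^2s<\frac r{40},\quad 3\kappa2^{-d}<\frac12 . \]

Call a prefix $\bu$ \emph{light} if the sizes of the flats with prefix $\bu$ add up to at most $3\kappa2^{m-t}$. At least two thirds of all prefixes are light, so the light prefixes span $\F_2^t$. Every flat has at least $2^{m-t}$ elements, so a light prefix $\bu$ has at most $3\kappa$ flats. The common left kernel $W_{\bu}\subseteq\F_2^{r-t}$ of their matrices $Q$ thus has codimension at most $c$. In particular, $\dim W_{\bu}>d$.

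Draw $d$ vectors from $\F_2^{r-t}$ independently and uniformly. For a light $\bu$, they all lie in $W_{\bu}$ and are linearly independent with probability at least $2^{-cd-1}$. By averaging, there is a $d$-dimensional subspace $V_0$ for which the set
\[ Y_0=\{\bu\mid \bu\mbox{ is light and }V_0\subseteq W_{\bu}\} \]
has at least $2^{t-cd-2}$ elements. Choose a set $Y_1$ of at most $cd+2$ light prefixes such that $Y_0\cup Y_1$ spans $\F_2^t$.

The intersection of the spaces $W_{\bu}$ with $\bu\in Y_1$ has codimension at most $c(cd+2)\leq3c^2s<r/10$. It therefore contains a $d$-dimensional subspace $V_1$. Let $V\subseteq\F_2^{r-t}$ be an $s$-dimensional subspace containing $V_0+V_1$. Let $M$ be an $r\times m$ matrix of rank $m$ with left kernel $\{\bo\}\times V$.

The last $r-t$ rows of $M$ span a space $R$ of dimension $m-t$. The matrix $M$ maps the vectors with prefix $\bu$ onto a coset $R_{\bu}$ of $R$, and $\bu\mapsto R_{\bu}$ is an isomorphism from $\F_2^t$ to $\F_2^m/R$. For $\bu\in Y_i$, where $i=0,1$, every flat with prefix $\bu$ in our collection is invariant under translation by $\{\bo\}\times V_i$. Hence
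\[ |\cA M\cap R_{\bu}|\leq 2^{-d}\cdot3\kappa2^{m-t}<\tfrac12|R_{\bu}| . \]
So the complement of $\cA M$ contains more than half of $R_{\bu}$ for every $\bu\in Y_0\cup Y_1$. Its span then contains $R$ and all these cosets, and thus equals $\F_2^m$. This contradicts Proposition~\ref{P:span}.
\end{proof}

Finally, we turn to fixed $m$. As $F(r,1)=F(r,2)=r$ by \cite{HT1}, the first case of interest is $m=3$. Here the coefficient of $r$ in (\ref{E:HT}) is $3/\log_2(8/5)=4.424\ldots$. We lower it by truncating the union bound, in the spirit of Gallager's expurgation \cite{Ga}. Let $h$ be the binary entropy function, and let $\delta=0.22709\ldots$ be the root in $(0,\frac12)$ of
\[ \delta+h(\delta)=1 . \]

\begin{theo}\label{T:three}
Let $r\geq3$.

(i) We have $F(r,3)\leq\lceil r/\delta\rceil$, where $1/\delta=4.403\ldots$.

(ii) There is a binary linear code of length $F(r,3)$, dimension $r$ and minimum distance at least $r-1$.
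\end{theo}

\begin{proof}
Let $M$ have columns $\bc_1^\top,\bc_2^\top,\bc_3^\top$, and make the invertible substitution
\[ \bx=\bc_1+\bc_2+\bc_3,\quad\by=\bc_1+\bc_2,\quad\bz=\bc_1+\bc_3 . \]
A vector of length three has weight one exactly when it has odd weight and is not constant. Call $\bx\neq\bo$ \emph{bad} for $\cA$ if there are $\by,\bz$, with $\bx,\by,\bz$ independent, such that every $\ba\in\cA$ with $(\ba,\bx)=1$ satisfies $(\ba,\by)=(\ba,\bz)=0$. By Proposition~\ref{P:char}, $\cA$ is generic $(r,3)$-erasure correcting if and only if no $\bx$ is bad.

(i) Let $\cA$ consist of $N=\lceil r/\delta\rceil$ vectors $\ba_i$, drawn independently and uniformly. Put $\lambda=(1-\delta)/\delta$, and note that $1<\lambda<4$.

Fix $\bx\neq\bo$, and condition on the set of indices $i$ with $(\ba_i,\bx)=1$. Let $w$ be its size. Each of the fewer than $4^r$ admissible pairs $\by,\bz$ is orthogonal to these $w$ vectors with probability $4^{-w}$. So $\bx$ is bad with conditional probability at most
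\[ \min\{1,4^{r-w}\}\leq\lambda^{r-w}. \]
As $w$ is binomial with parameters $N$ and $\frac12$, the expectation of $\lambda^{-w}$ equals $(2(1-\delta))^{-N}$. The expected number of bad vectors is therefore less than $(2\lambda)^r(2(1-\delta))^{-N}$. Since $N\geq r/\delta$, the base-2 logarithm of this quantity is at most
\begin{align*}
&\frac r\delta\Big(\delta+\delta\log_2\frac{1-\delta}{\delta}-1-\log_2(1-\delta)\Big)\\
&\qquad=\frac r\delta\big(\delta+h(\delta)-1\big)=0 .
\end{align*}
Hence some choice of $\cA$ has no bad vector.

(ii) Let $\cA$ be generic $(r,3)$-erasure correcting, and let $\bx\neq\bo$. Suppose that at most $r-2$ vectors $\ba\in\cA$ have $(\ba,\bx)=1$. If there are none, then $\bx$ is bad. Otherwise, the space orthogonal to these vectors has dimension at least two and does not contain $\bx$, so again $\bx$ is bad. Both cases are impossible. Thus the linear map $\bx\mapsto((\ba,\bx))_{\ba\in\cA}$ sends every non-zero vector to a word of weight at least $r-1$.
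\end{proof}

Suppose that $F(r,3)\leq cr$ for infinitely many $r$, with a constant $c<1/\delta$; we may assume that $c>2$. Part (ii) then gives arbitrarily long binary linear codes with rate at least $1/c$ and relative distance at least $1/c-o(1)$. As $1/c>1-h(1/c)$, these codes lie strictly above the asymptotic Gilbert--Varshamov bound. So if that bound is tight for binary linear codes, then $F(r,3)/r$ tends to $1/\delta$.

\section{Conclusions}

Unions of flats with short prefixes give generic $(r,m)$-erasure correcting sets of size $O(s^{3/2}\sqrt r\,2^m)$, where $s=r-m\geq1$. For $s=o(r^{1/3})$, the random-coding bound therefore does not give the order of $F(r,m)$. For $s=r^{o(1)}$, its factor $r$ can be replaced by $r^{1/2+o(1)}$, even with a deterministic construction. For $m=3$, we found a smaller coefficient of $r$, which is optimal unless binary linear codes can exceed the asymptotic Gilbert--Varshamov bound.

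We do not know whether $F(r,m)=r^{1/2+o(1)}2^m$ for $\log_2r\leq s=r^{o(1)}$, since Proposition~\ref{P:lower} applies only to sets built from our flats. Nor do we know whether the coefficient of $r$ in (\ref{E:HT}) can be lowered for any fixed $m\geq4$.

\end{document}
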